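# Learning a Shared Linear Representation from Few Examples per Task under Task-Specific Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of linear metalearning is to recover a $k$-dimensional subspace of $\mathbb R^d$ that contains the coefficient vectors of many regression tasks, from a few examples of each task. Efficient methods are known when the tasks share one covariance matrix, or when each task has order $d$ examples. This paper removes both requirements. Every task has its own unknown, well-conditioned, sub-Gaussian covariate distribution, which may depend arbitrarily on its coefficient vector. The main result is a polynomial-time algorithm that needs no initialization and only $m=O(k)$ examples per task. With $T$ tasks and noise level $\sigma$, its excess risk is $O(\sigma^2dk/(mT))$, which is optimal even for isotropic covariates. We also find the exact number of examples per task needed for a polynomial rate in $T$. With $k+1$ examples and a common noise variance, the risk is $O_k(d/T)$. With $k$ examples, no estimator improves on the rate $1/\log^2T$, even without noise. For isotropic covariates, two examples are known to suffice.

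**Keywords:** metalearning, multi-task regression, covariate shift, spectral methods, Plücker coordinates, perturbation analysis, minimax rates

## 1 Introduction

In *linear metalearning* one observes $m$ examples from each of $T$ regression tasks in $\mathbb R^d$. The coefficient vectors of all tasks lie in one unknown $k$-dimensional subspace, and the aim is to find it, so that later tasks can be solved in $k$ dimensions. This is a basic model of representation learning [3, 10, 18] and of personalized federated learning [9]. It is most interesting when $m\ll d$, since then no task can be solved alone.

Several approaches are available, among them moment methods [11, 13, 16, 18], alternating minimization [9, 17] and trace norm regularization [6]. Two examples per task suffice [11], and optimal rates were obtained by Niu et al. [16]. These analyses assume isotropic covariates or, in [16], that the products of each task's covariance and coefficient vector lie in the shared subspace.

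Less is known when the tasks have different covariances.

- Du et al. [10] analyze a nonconvex least squares problem and require $m\gtrsim d$.
- Zhang et al. [23] give an efficient method that whitens each task by its own sample covariance. It requires $m\gtrsim d$ and a good starting point.
- The bounds of [15, 22] allow small $m$. They concern nonconvex empirical risk minimization, and they contain a term that does not vanish as $T\to\infty$.

To our knowledge, it has remained open whether an efficient algorithm can recover the subspace under task-specific covariates when $m\ll d$, and how small $m$ can be. We answer both questions.

We assume that the tasks are drawn independently and that $k$ is known. The conditioning of the covariates and the diversity of the tasks are treated as constants. The results are as follows.

| Examples per task | Excess risk | Reference |
|---|---|---|
| $m\le k$ | at least $c(d,k)/\log^2T$ for every estimator | Theorem 5.3 |
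| $m\ge k+1$, common noise variance | at most $C^kd/T$ | Theorem 5.2 |
| $m\ge Ck$ | $\Theta(\sigma^2dk/(mT))$, in polynomial time | Theorem 5.1, Proposition 5.4 |

For $m\le d$, the last line applies once the total sample size $mT$ exceeds $dk$ by logarithmic factors. The closest result to the first two lines is due to Aliakbarpour et al. [1]. They show that $k+2$ examples per task are necessary and sufficient for noiseless classification by halfspaces, with $d\,(1/\varepsilon)^{O(k)}$ tasks and no bound on the running time.

Our upper bounds come from two spectral algorithms, and each is analyzed in two steps. We first study the algorithm with exact moments and bound the effect of perturbing them. We then estimate the perturbation caused by sampling.

Section 2 fixes the notation and the problem. Section 3 describes the algorithms and their relation to earlier methods. Section 4 contains the deterministic analysis, and Section 5 the main results and the lower bounds. Section 6 lists remaining questions. All proofs are in the appendix.

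## 2 Background

### 2.1 Notation and Basic Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a positive semidefinite matrix $\Sigma$, let $|u|_\Sigma^2=u^\top\Sigma u$. The orthogonal projector onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$.

The letters $C,c,C_0,C_1$ denote positive constants that depend only on the parameters $\kappa,L,\nu$ below. The values of $C$ and $c$ may change from line to line.

### 2.2 The Problem of Linear Metalearning

Fix $1\le k<d$, $\kappa>1$, $L\ge2$, $0<\nu\le1$ and $0\le\sigma\le1$. A *task* is the law of a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with $y=\langle\beta,x\rangle+\xi$. We write $E_\tau$ for expectation within a given task, and $E$ when the task is averaged over as well.

**Problem 1.** Let $S\subset\mathbb R^d$ be an unknown $k$-dimensional subspace. Consider an unknown distribution over tasks with the following properties.

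- **(A1)** In each task, $\Sigma:=E_\tau xx^\top$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$, and $E_\tau\exp(\langle u,x\rangle^2/L^2)\le2$ for all unit vectors $u$.
- **(A2)** In each task, $E_\tau[e^{s\xi}\mid x]\le e^{\sigma^2s^2/2}$ for all real $s$. In particular, $E_\tau[\xi\mid x]=0$.
- **(A3)** In each task, $\beta\in S$ and $|\beta|\le1$. Moreover, $\Gamma:=E\beta\beta^\top\succeq(\nu/k)P_S$.

We draw $T$ independent tasks and $m$ independent examples from each. The goal is to find a $k$-dimensional subspace $\widehat S$ with small risk, where
$$\mathcal R(U):=E|P_U^\perp\beta|^2 .$$

The matrix $\Sigma$ varies from task to task and may be correlated with $\beta$. For a subspace $U$, let $b_U$ minimize $|\beta-b|_\Sigma$ over $b\in U$. The excess prediction error incurred by restricting a new task to $U$ is
$$F(U):=E|\beta-b_U|_\Sigma^2 .$$
Assumptions (A1) and (A3) give
$$\frac\nu k\|P_U^\perp P_S\|_F^2\le\mathcal R(U)\le E|\beta-b_U|^2\le\kappa F(U),\qquad F(U)\le\mathcal R(U)\le1. \tag{1}$$
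Thus the risk is comparable to the excess prediction error, and it controls the principal angles between $U$ and $S$.

One of our algorithms uses a further assumption, which holds in the usual model with $N(0,\sigma^2)$ noise.

- **(A4)** The number $\sigma_0^2:=E_\tau\xi^2$ is the same for all tasks. It need not be known.

**Example 2.1 (failure of the moment method).** The estimators of [11, 13, 16] converge to the top eigenspace of $E[\Sigma\beta\beta^\top\Sigma]$. Let $d=2$ and $k=1$, and take two equally likely tasks:
$$\Sigma=\tfrac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\ \ \beta=e_1,\qquad\text{and}\qquad\Sigma=\tfrac14\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\ \ \beta=0.$$
The limit is spanned by $(2,1)$ instead of $e_1$. The pooled covariance is $I/2$, so whitening the pooled data does not help.

### 2.3 Volumes and their Vector Representations

For $u_1,\dots,u_j\in\mathbb R^d$, the wedge product $u_1\wedge\dots\wedge u_j\in\Lambda^j:=\mathbb R^{\binom dj}$ lists the $j\times j$ minors of the matrix $[u_1\cdots u_j]$. Its length is the volume spanned by the $u_i$, which is at most $\prod|u_i|$ by Hadamard's inequality. Vectors of this form are called *decomposable*. For every $\omega\in\Lambda^j$ one has $|u\wedge\omega|\le|u||\omega|$.

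Let $\omega_*$ be the wedge product of an orthonormal basis of $S$. It is determined up to sign, and $|u\wedge\omega_*|=|P_S^\perp u|$.

Let $\Lambda^j\Sigma$ be the matrix of $j\times j$ minors of $\Sigma$. Its eigenvalues are products of $j$ eigenvalues of $\Sigma$, so they lie in $[\kappa^{-j},1]$. For independent covariates from one task, the Cauchy–Binet formula gives
$$E_\tau\big[(x_1\wedge\dots\wedge x_j)(x_1\wedge\dots\wedge x_j)^\top\big]=j!\,\Lambda^j\Sigma. \tag{2}$$

## 3 Two Spectral Algorithms

### 3.1 Spectral Volume Fitting

Given $k+1$ examples of one task, put
$$z_i:=\bigwedge_{j\ne i}x_j\in\Lambda^k,\qquad \zeta:=\sum_{i=1}^{k+1}(-1)^{i-1}y_iz_i .$$
Then $\langle\zeta,u_1\wedge\dots\wedge u_k\rangle$ is the determinant with rows $(y_i,\langle x_i,u_1\rangle,\dots,\langle x_i,u_k\rangle)$. Without noise this volume is zero when the $u_j$ span $S$, whatever the task. Define
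$$A:=\frac{E\,\zeta\zeta^\top}{(k+1)!},\qquad G:=\frac{E\sum_i z_iz_i^\top}{(k+1)!}.$$

**Algorithm 1: Spectral Volume Fitting (SVF)**

*Input:* $k+1$ examples from each of $T$ tasks.

1. Form the sample means $\widehat A,\widehat G$ corresponding to $A,G$.
2. Let $\widehat\omega$ minimize $\omega^\top\widehat A\omega/\omega^\top\widehat G\omega$ over the unit sphere $\mathcal D$ of $\Lambda^k$. This is a generalized eigenvector computation.
3. Return the span $\widehat S$ of the $k$ right singular vectors of the map $u\mapsto u\wedge\widehat\omega$ with the smallest singular values.

If the denominator in Step 2 is not positive on $\mathcal D$, the output is arbitrary. SVF takes $T\,d^{O(k)}$ operations.

We also use a variant, *restricted SVF*, which needs fewer tasks but is not efficient. There $\mathcal D$ is the set of decomposable unit vectors, and $\widehat A,\widehat G$ are median-of-means estimates [14], specified in Appendix A.7.

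Removing task-specific parameters by an algebraic identity is a classical device for panel data [5, 7]. Using the volume of a minimal tuple to score flatness, followed by an eigenvector computation, appears in subspace clustering [8].

### 3.2 Iterated Spectral Refitting

Let $n=\lfloor m/4\rfloor$. Given a subspace $U$ and $2n$ examples of one task, we define a vector $a\in\mathbb R^d$. Let $\mathcal E$ be the event that
$$\frac1n\sum_{i\le n}\langle x_i,u\rangle^2\ge\frac{|u|^2}{2\kappa}\qquad\text{for all }u\in U.$$
If $\mathcal E$ fails, set $a=0$. Otherwise, let $\widehat b\in U$ be the least squares fit to the first $n$ examples, and set
$$a:=\widehat b+\frac1n\sum_{n<i\le2n}\big(y_i-\langle x_i,\widehat b\rangle\big)x_i. \tag{3}$$

We fix the constants
$$\theta:=\frac{\nu}{8\kappa^2k},\qquad\gamma:=\frac1{32\kappa^2},\qquad\eta:=\frac{\gamma}{64\kappa}.$$

**Algorithm 2: Iterated Spectral Refitting (ISR)**

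*Input:* the data, the parameters $k,\kappa,\nu$, and a number of rounds $J$.

1. Set $U_0=\{0\}$. Take disjoint batches of tasks, of sizes
$$t_j=\Big\lfloor\frac T{2J}+\frac{\gamma T}8(1-\gamma/4)^{J-j}\Big\rfloor,\qquad j=1,\dots,J.$$
2. For $j=1,\dots,J$:
   - For each task of batch $j$, compute two vectors $a,a'$ by (3), using $U=U_{j-1}$ and disjoint sets of examples.
   - Let $\widehat M_j$ be the average of $\frac12(aa'^\top+a'a^\top)$ over the batch.
   - Let $U_j$ be the span of the eigenvectors of $\widehat M_j$ with eigenvalue greater than $\theta$.
3. Return the span $\widehat S$ of the top $k$ eigenvectors of $\widehat M_J$.

The batch sizes sum to at most $T$, and ISR takes $O(mTd^2+Jd^3)$ operations. The dimension of $U_j$ may exceed $k$. This lets the algorithm keep the wrong directions of Example 2.1 until they are no longer useful.

The first round is the moment method of [11, 13, 16]. Splitting a task's examples between the fit and the gradient is as in [23]. Later rounds are a form of penalized hard thresholding [4]. That extra rank can compensate for a condition number is known from [2, 12]. In those works the gradient of each loss is available. Here the gradient of a single task is dominated by noise, and only averages over tasks are accurate.

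## 4 Analysis with General Input Matrices

### 4.1 Analysis of SVF with Exact Moments

With exact moments, the quotient in Step 2 of SVF is minimized precisely at $\pm\omega_*$. The next proposition, proved in Appendix A.1, quantifies this.

**Proposition 4.1.** *Assume (A1)–(A4). Then $\kappa^{-k}I\preceq G\preceq I$. The matrix $K:=A-\sigma_0^2G$ satisfies $K\omega_*=0$ and, for every unit $\omega\in\Lambda^k$,*
$$\omega^\top K\omega\ge\frac{\nu}{k\kappa^{k+1}}\big(1-\langle\omega,\omega_*\rangle^2\big).$$

### 4.2 Analysis of ISR with Exact Moments

We measure the quality of a subspace of any dimension by
$$\Phi(U):=F(U)+\theta(\dim U-k).$$
This potential controls both the prediction error and the distance to $S$ (see Appendix A.2).

**Lemma 4.2.** *For every subspace $U$,*
$$F(U)\le2\Phi(U),\qquad\theta\|P_U-P_S\|_F^2\le\Phi(U).$$

Fix $U$ and write $b=b_U$. Least squares is biased when $\beta\notin U$. We therefore allow any task-dependent vector $\bar b$ with
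$$\bar b\in U,\qquad|\bar b-b|\le\eta|\beta-b|, \tag{4}$$
and define the ideal versions of $a$ and $\widehat M$ by
$$\widetilde a:=\bar b+\Sigma(\beta-\bar b),\qquad\widetilde M:=E\,\widetilde a\,\widetilde a^\top .$$
The eigenvectors of $\widetilde M$ with eigenvalue greater than $\theta$ span a minimizer of
$$\Psi(V):=E\big[|\beta-\bar b|_\Sigma^2-|\Sigma(\beta-\bar b)|^2\big]+\operatorname{tr}(P_V^\perp\widetilde M)+\theta(\dim V-k).$$
The following proposition, proved in Appendix A.3, shows that an ideal round contracts $\Phi$ from every starting subspace.

**Proposition 4.3.** *Under (4), $\Phi(V)\le\Psi(V)$ for every subspace $V$, and*
$$\min_V\Psi(V)\le(1-\gamma)\Phi(U).$$

### 4.3 The Perturbation Results

Let $\mathcal D$ be either of the two sets in Section 3.1, and put $\|Z\|_{\mathcal D}:=\sup_{\omega,\omega'\in\mathcal D}|\omega^\top Z\omega'|$. The two theorems below are proved in Appendices A.4 and A.5.

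**Theorem 4.4.** *Assume (A1)–(A4). Let $\widehat A,\widehat G$ be symmetric matrices with*
$$\max\big(\|\widehat A-A\|_{\mathcal D},\|\widehat G-G\|_{\mathcal D}\big)\le\varepsilon\le\kappa^{-k}/2.$$
*Then Steps 2 and 3 of SVF return a subspace with $\mathcal R(\widehat S)\le C^k\varepsilon^2$.*

**Theorem 4.5.** *Assume (4), and let $\widehat M=\widetilde M+Z$ be symmetric. Suppose that for some $N\succeq0$ with $\operatorname{tr}N\le F(U)$,*
$$-\eta H\preceq Z\preceq\eta H,\qquad H:=\Gamma+N+\theta I. \tag{5}$$
*Let $U^+$ be spanned by the eigenvectors of $\widehat M$ with eigenvalue greater than $\theta$, and $\widehat S$ by its top $k$ eigenvectors. Then, with $Y:=\theta^{-1}\|P_S^\perp ZP_S\|_F^2$,*
$$\Phi(U^+)\le(1-\tfrac34\gamma)\Phi(U)+C_1Y,\qquad\mathcal R(\widehat S)\le C\big(\Phi(U)+Y\big).$$

**Remark 4.6.** Condition (5) asks only for constant relative accuracy. The final error is determined by the *square* of the off-diagonal block of $Z$. These two features give, respectively, the nearly optimal sample size and the optimal rate in Theorem 5.1.

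## 5 Probabilistic Analysis

### 5.1 The Main Results

The following theorem is proved in Appendix A.6.

**Theorem 5.1.** *Assume (A1)–(A3). There is a constant $C_0$ such that, if*
$$m\ge C_0k\qquad\text{and}\qquad T\ge C_0J^2\,k\,(1+d/m)\log^7(2dT),$$
*then with probability at least $0.9$ the output of ISR satisfies*
$$\mathcal R(\widehat S)\le C\Big(\frac{\sigma^2dk}{mT}+e^{-cJ}\Big).$$

A logarithmic number of rounds makes the second term negligible. When $\sigma=0$, the error decays geometrically in $J$.

The next theorem, proved in Appendix A.7, needs only $k+1$ examples per task.

**Theorem 5.2.** *Assume (A1)–(A4) and $m\ge k+1$. For every $T$, each of the following holds with probability at least $0.9$.*

1. *The output of SVF satisfies $\mathcal R(\widehat S)\le(Cd/k)^{2k}/T$.*
2. *The output of restricted SVF satisfies $\mathcal R(\widehat S)\le C^kd/T$.*

### 5.2 On the Necessity of $k+1$ Examples

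With one example fewer, no polynomial rate is possible (see Appendix A.8).

**Theorem 5.3.** *Let $m\le k$ and $\nu\le1/30$, and let $\kappa>1$ and $\sigma\in[0,1]$ be arbitrary. There is $c'=c'(d,k,\kappa)>0$ with the following property. For every $T$ and every estimator, there is an instance satisfying (A1)–(A4) on which*
$$\mathcal R(\widehat S)\ge\frac{c'}{\log^2(2T)}$$
*with probability at least $1/3$.*

In these instances the covariates lie on a cube, and their law in each task is as close to uniform as we wish. The proof also shows that $S$ is not identifiable at all for $m\le k$ if the condition $|\beta|\le1$ is relaxed to finiteness of any fixed moment.

### 5.3 Interpretation of the Rates

Lower bounds for isotropic covariates appear in [16, 18]. Appendix A.9 proves the following version for our risk.

**Proposition 5.4.** *Let $d\ge2k$, $\nu\le1/4$ and $\sigma>0$. For every estimator there is an instance with $N(0,I)$ covariates and $N(0,\sigma^2)$ noise on which, with probability at least $1/3$,*
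$$\mathcal R(\widehat S)\ge c\min\Big(1,\frac{\sigma^2dk}{mT}\Big).$$

Hence, for $m\ge C_0k$, task-specific covariates cost only a constant factor in risk, and the optimal rate is attained in polynomial time.

Now fix $k$ and $\sigma>0$, and assume (A4), $d\ge 2k$ and $\nu\le1/30$. Theorem 5.2 covers $k<m<C_0k$, and Theorem 5.1 covers larger $m$. So for large $T$ the minimax risk has order $d/(mT)$ for every $m\ge k+1$. For $m\le k$, reaching risk $\varepsilon$ takes $\exp(\Omega(\varepsilon^{-1/2}))$ tasks.

## 6 Conclusion and Future Work

We have shown that a shared linear representation can be learned efficiently, at the isotropic rate, from $O(k)$ examples per task, even though no task's covariance can be estimated. We have also shown that polynomial rates begin at exactly $k+1$ examples per task. Three questions remain.

**The range just above the threshold.** For $k<m<C_0k$ our bounds are exponential in $k$, and the estimator with the optimal dependence on $d$ is not efficient. We do not know whether either defect is necessary.

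**Gaussian covariates below the threshold.** Theorem 5.3 uses discrete covariates, and its constant depends on $d$ and $k$. The best rate for $m\le k$ when every task is Gaussian is not determined here.

**The condition number.** The constant $C_0$ grows with $\kappa$, whereas the threshold $k+1$ does not. We do not know whether every algorithm that is polynomial in $d$, $k$ and $\kappa$ must pay this price.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

By (2), $G=E\Lambda^k\Sigma$, which gives the bounds on $G$. Laplace expansion gives
$$\langle\zeta,\omega\rangle=\langle x_1\wedge\dots\wedge x_{k+1},\,\beta\wedge\omega\rangle+\sum_i(-1)^{i-1}\xi_i\langle z_i,\omega\rangle .$$
Given the task and the covariates, the $\xi_i$ are independent and centered. Given the task, $\xi_i$ is independent of $z_i$. Squaring and using (2) and (A4), we get
$$\omega^\top K\omega=E\big\langle\beta\wedge\omega,\ \Lambda^{k+1}\Sigma\,(\beta\wedge\omega)\big\rangle\ge\kappa^{-k-1}E|\beta\wedge\omega|^2 .$$
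So $K\succeq0$. Since $\beta\wedge\omega_*=0$, it follows that $K\omega_*=0$.

Take an orthonormal basis $e_1,\dots,e_d$ whose first $k$ vectors span $S$, and let $\omega_I$, $|I|=k$, be the corresponding coordinates of $\omega$. By (A3),
$$E|\beta\wedge\omega|^2\ge\frac\nu k\sum_{i\le k}|e_i\wedge\omega|^2=\frac\nu k\sum_I\omega_I^2\,\big|\{1,\dots,k\}\setminus I\big|\ge\frac\nu k\big(1-\langle\omega,\omega_*\rangle^2\big).\qquad\blacksquare$$

### A.2 Proof of Lemma 4.2

By (1) and the definition of $\theta$,
$$\theta\|P_U^\perp P_S\|_F^2\le F(U)/(8\kappa). \tag{6}$$
Also $\|P_U-P_S\|_F^2=2\|P_U^\perp P_S\|_F^2+\dim U-k$. Therefore
$$\theta\|P_U-P_S\|_F^2\le\Phi(U)-\tfrac34F(U),$$
and both claims follow. $\blacksquare$

### A.3 Proof of Proposition 4.3

Write $F=F(U)$. For vectors $h$ and $u$, put $Q_h(u):=|u-\beta|_\Sigma^2+|u-h|_{I-\Sigma}^2$. Expanding the squares gives
$$Q_h(u)=|\beta-h|_\Sigma^2-|\Sigma(\beta-h)|^2+|u-h-\Sigma(\beta-h)|^2. \tag{7}$$
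Hence
$$\Psi(V)=E\min_{u\in V}Q_{\bar b}(u)+\theta(\dim V-k).$$
Since $Q_{\bar b}(u)\ge|u-\beta|_\Sigma^2$, we have $\Psi\ge\Phi$.

To bound $\min\Psi$ we give two candidates, each consisting of a subspace $V$ and a task-dependent vector $u\in V$. We first evaluate them with $Q_b$ in place of $Q_{\bar b}$.

*First candidate.* Let $v=\Sigma(\beta-b)$. By the definition of $b$, we have $v\perp U$ in every task. We split $v=v_1+v_2+v_3$ as follows.

Let $v_1=Rb$, where $R=E[vb^\top](Ebb^\top)^+$ and $^+$ denotes the pseudoinverse. Then $v_1\perp U$ and $E[(v-v_1)b^\top]=0$. Let $W\subset U^\perp$ be spanned by the eigenvectors of $E(v-v_1)(v-v_1)^\top$ with eigenvalue greater than $2\theta$. Put $v_2=P_W(v-v_1)$ and $v_3=P_W^\perp(v-v_1)$. The three parts are orthogonal in $L^2$, and
$$v_3\perp U,\qquad E[v_3b^\top]=0,\qquad Ev_3v_3^\top\preceq2\theta I,\qquad\theta\dim W\le\tfrac12E|v_2|^2 .$$

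Consider $\Xi:=E[v_3(\beta-b)^\top]=E[v_3\beta^\top]$. Applying Cauchy–Schwarz to each column of the first expression gives
$$\|\Xi\|_F^2\le2\theta E|\beta-b|^2\le2\theta\kappa F.$$
The second expression shows that $\Xi=P_U^\perp\Xi P_S$. Thus, by (6),
$$E\langle v_3,\beta-b\rangle=\operatorname{tr}\Xi\le\|\Xi\|_F\,\|P_U^\perp P_S\|_F\le F/2 .$$
(A second-order estimate of this kind is used for low-rank recovery in [21].) Since $F=E\langle v,\beta-b\rangle$, we obtain
$$F/2\le E\langle v_1+v_2,\beta-b\rangle\le\big(E|v_1|^2+E|v_2|^2\big)^{1/2}(\kappa F)^{1/2}.$$
Hence $E|v_1|^2+E|v_2|^2\ge F/(4\kappa)$.

Take $V=(I+R)U+W$ and $u=b+v_1+v_2$. By (7), $EQ_b(u)=F-E|v_1|^2-E|v_2|^2$. As $\dim V\le\dim U+\dim W$,
$$EQ_b(u)+\theta(\dim V-k)\le\Phi(U)-F/(8\kappa).$$

*Second candidate.* For $V=S$ and $u=\beta$, the same expression is at most $E|\beta-b|^2\le\kappa F$.

Use the second candidate if $F\le\Phi(U)/(2\kappa)$, and the first otherwise. In both cases the value is at most $(1-2\gamma)\Phi(U)$, and $EQ_b(u)\le\kappa F$.

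Finally, the triangle inequality and (4) give
$$(EQ_{\bar b}(u))^{1/2}\le(EQ_b(u))^{1/2}+\eta(\kappa F)^{1/2}.$$
Replacing $b$ by $\bar b$ therefore adds at most $3\eta\kappa F\le6\eta\kappa\Phi(U)\le\gamma\Phi(U)$. $\blacksquare$

### A.4 Proof of Theorem 4.4

On $\mathcal D$ we have $\omega^\top\widehat G\omega\ge\kappa^{-k}/2$. Let $\mu$ be the value of the empirical quotient at $\omega_*$. Since $K\omega_*=0$ and $\sigma_0\le1$, we have $|\mu-\sigma_0^2|\le4\kappa^k\varepsilon$. Hence $Z:=\widehat A-\mu\widehat G-K$ satisfies $\|Z\|_{\mathcal D}\le8\kappa^k\varepsilon$.

By minimality, $\widehat\omega^\top(K+Z)\widehat\omega\le0=\omega_*^\top Z\omega_*$. Therefore
$$\widehat\omega^\top K\widehat\omega\le(\omega_*-\widehat\omega)^\top Z(\omega_*+\widehat\omega). \tag{8}$$

Choose signs so that $\langle\widehat\omega,\omega_*\rangle\ge0$, and let $\Delta=|\widehat\omega-\omega_*|$. We claim that $\omega_*-\widehat\omega$ is a sum of at most $k$ multiples of elements of $\mathcal D$, each of length at most $\Delta$.

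This is clear if $\mathcal D$ is the whole sphere. In the decomposable case, write $\omega_*=\bigwedge u_i$ and $\widehat\omega=\bigwedge\widehat u_i$ using principal vectors, with principal angles $\alpha_i$. Then
$$|u_i-\widehat u_i|^2=2-2\cos\alpha_i\le2-2\prod_j\cos\alpha_j=\Delta^2,$$
and the claim follows by replacing one factor at a time.

Now (8) and Proposition 4.1 give
$$\frac{\nu}{k\kappa^{k+1}}\cdot\frac{\Delta^2}2\le2k\Delta\cdot8\kappa^k\varepsilon,\qquad\text{so}\qquad\Delta\le C^k\varepsilon .$$

The maps $u\mapsto u\wedge\widehat\omega$ and $u\mapsto u\wedge\omega_*$ differ by at most $\Delta$ in operator norm, and the second vanishes on $S$. So the $k$ smallest singular values of the first are at most $\Delta$. Every unit $u\in\widehat S$ then satisfies $|P_S^\perp u|=|u\wedge\omega_*|\le2\Delta$. Since $S$ and $\widehat S$ have the same dimension, $\|P_{\widehat S}^\perp P_S\|=\|P_S^\perp P_{\widehat S}\|\le2\Delta$. Thus $\mathcal R(\widehat S)\le4\Delta^2$. $\blacksquare$

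### A.5 Proof of Theorem 4.5

We first show that every subspace $V$ satisfies
$$\big|\operatorname{tr}((P_V-P_S)Z)\big|\le\frac\gamma{16}\big(\Phi(V)+\Phi(U)\big)+\frac Y\eta. \tag{9}$$
Write $P_V-P_S=-D_1+D_2+O+O^\top$, where
$$D_1=P_SP_V^\perp P_S,\qquad D_2=P_S^\perp P_VP_S^\perp,\qquad O=P_S^\perp P_VP_S.$$
Both $D_i$ are positive semidefinite. Their sum $D$ satisfies $D\preceq I$, $\operatorname{tr}D=\|P_V-P_S\|_F^2$ and $\operatorname{tr}(D\Gamma)=\mathcal R(V)$. By (5), (1) and Lemma 4.2, the two diagonal blocks contribute at most
$$\eta\operatorname{tr}(DH)\le\eta\big(2\kappa\Phi(V)+2\Phi(U)+\Phi(V)\big).$$
The off-diagonal blocks contribute at most
$$2\|O\|_F(\theta Y)^{1/2}\le2(\Phi(V)Y)^{1/2}\le\eta\Phi(V)+Y/\eta.$$
Since $4\kappa\eta=\gamma/16$, this proves (9).

Let $V_0$ minimize $\Psi$. By Proposition 4.3, $\Phi(V_0)\le\Psi(V_0)\le(1-\gamma)\Phi(U)$. The subspace $U^+$ maximizes $\operatorname{tr}(P_V\widehat M)-\theta\dim V$, so
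$$\Phi(U^+)\le\Psi(U^+)\le\Psi(V_0)+\operatorname{tr}\big((P_{U^+}-P_{V_0})Z\big).$$
Applying (9) to $U^+$ and to $V_0$ gives
$$\Phi(U^+)\le(1-\gamma)\Phi(U)+\frac\gamma{16}\big(\Phi(U^+)+3\Phi(U)\big)+\frac{2Y}\eta .$$
This rearranges to the first claim.

For the second claim, $\widetilde a-\beta=(I-\Sigma)(\bar b-\beta)$ gives $E|\widetilde a-\beta|^2\le8\kappa\Phi(U)$. Since $\widehat S$ maximizes $\operatorname{tr}(P_V\widehat M)$ among $k$-dimensional subspaces,
$$E|P_{\widehat S}^\perp\widetilde a|^2\le E|P_S^\perp\widetilde a|^2+\operatorname{tr}\big((P_{\widehat S}-P_S)Z\big).$$
The first term on the right is at most $E|\widetilde a-\beta|^2$. Also $\Phi(\widehat S)=F(\widehat S)\le\mathcal R(\widehat S)$. So (9) yields
$$\mathcal R(\widehat S)\le2E|P_{\widehat S}^\perp\widetilde a|^2+2E|\widetilde a-\beta|^2\le\frac\gamma8\mathcal R(\widehat S)+C\big(\Phi(U)+Y\big).\qquad\blacksquare$$

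### A.6 Proof of Theorem 5.1

We use two published estimates.

- Under (A1), if $n\ge C\dim U$, then the sample second moment matrix of $n$ covariates, restricted to $U$, is within $1/(2\kappa)$ of its mean in operator norm with probability at least $1-2e^{-cn}$ [20, Remark 5.40].
- If $X_i$ are independent centered random $d\times d$ matrices and $v=\max(\|\sum EX_iX_i^\top\|,\|\sum EX_i^\top X_i\|)$, then by [19, Theorem I],
$$E\Big\|\sum_iX_i\Big\|^2\le Cv\log(2d)+C\log^2(2d)\,E\max_i\|X_i\|^2. \tag{10}$$

In Steps 1 and 2 we fix a subspace $U$ with $\Phi(U)\le1$. Then $r:=\dim U\le k+1/\theta\le Ck$. We take $C_0$ large, so that $r/n$ is small. The constants $C,c$ below do not depend on $C_0$.

**Step 1: one task.** Fix a task, and let $b=b_U$ and $\delta=|\beta-b|\le\sqrt\kappa$. Let $\|\cdot\|_q$, $q\ge2$, denote the $L^q$ norm within this task. The probability $p$ of $\mathcal E$ satisfies $p\ge1-2e^{-cn}\ge1/2$.

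For a fixed vector $h$ and $n$ examples, put
$$g(h):=\frac1n\sum_i(\langle x_i,h\rangle+\xi_i)x_i-\Sigma h .$$
In any unit direction, each summand is a product of two sub-Gaussian variables and has $L^q$ norm at most $Cq(|h|+\sigma)$. Symmetrization and Khintchine's inequality bound the centered average by $C\sqrt{q/n}$ times this quantity. Summing squares over an orthonormal basis of a subspace $V$ gives
$$\|P_Vg(h)\|_q\le Cq^{3/2}(|h|+\sigma)\sqrt{\dim V/n}. \tag{11}$$
If the $\xi_i$ are omitted from $g$, then (11) holds without $\sigma$.

Let $\widehat\Sigma$ be the sample second moment matrix of the first $n$ covariates, restricted to $U$. On $\mathcal E$ we have $\widehat b=b+e_1+e_2$, where
$$e_1=\widehat\Sigma^{-1}P_U\frac1n\sum_{i\le n}\langle x_i,\beta-b\rangle x_i,\qquad e_2=\widehat\Sigma^{-1}P_U\frac1n\sum_{i\le n}\xi_ix_i .$$
Set $e_1=e_2=0$ off $\mathcal E$. Since $P_U\Sigma(\beta-b)=0$, and $\|\widehat\Sigma^{-1}\|\le2\kappa$ on $\mathcal E$, inequality (11) gives
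$$\|e_1\|_q\le Cq^{3/2}\delta\sqrt{r/n},\qquad\|e_2\|_q\le Cq^{3/2}\sigma\sqrt{r/n}.$$
The event $\mathcal E$ depends only on the covariates. Conditioning on them shows that $E_\tau e_2=0$ and $E_\tau e_2e_2^\top\preceq(2\kappa/n)I$.

With $g$ computed from the second group of $n$ examples, (3) reads
$$a=\mathbf 1_{\mathcal E}\Big[\beta+(I-\Sigma)(b-\beta+e_1)+(I-\Sigma)e_2+g(\beta-\widehat b)\Big]. \tag{12}$$
Given the first group, the last term is centered and obeys (11). We draw three conclusions.

(i) $E_\tau a=p\,\widetilde a$, where $\widetilde a$ is defined from $\bar b=b+E_\tau e_1/p$. This $\bar b$ satisfies (4) when $C_0$ is large.

(ii) Since $r\le\min(n,d)$,
$$\|\mathbf 1_{\mathcal E}(a-\beta)\|_q\le Cq^3\big(\delta+(\sigma+\delta)\sqrt{d/m}\big).$$

(iii) There is $N_\tau\succeq0$ with $\operatorname{tr}N_\tau\le\delta^2/\kappa$ such that
$$E_\tau aa^\top\preceq C(\beta\beta^\top+N_\tau+I/m).$$

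In (iii), $N_\tau$ is a constant multiple of the second moment matrix of the second term in (12). The last term of (12) is handled by (11) with $\dim V=1$.

**Step 2: one round.** Let $\widehat M$ be computed from $t\le T$ fresh tasks. Put
$$\rho=k(1+d/m),\qquad\ell=\log^7(2dT),$$
and assume $t\ge\rho\ell$. Let $N=EN_\tau$, so that $\operatorname{tr}N\le F(U)$ by (1), and define $H$ as in (5). As $1/m\le C\theta$, (iii) gives $Eaa^\top\preceq CH$.

The vectors $a,a'$ are independent given the task, so $M:=E\widehat M=E[p^2\widetilde a\,\widetilde a^\top]$. Write $Z=Z_1+Z_2$, where $Z_1=M-\widetilde M$ and $Z_2=\widehat M-M$.

Consider first the bias $Z_1$. Jensen's inequality gives $\widetilde M\preceq4Eaa^\top\preceq CH$. Moreover $1-p^2\le4e^{-cn}$, $|\widetilde a|\le C$ and $|P_S^\perp\widetilde a|\le2\delta$. Hence
$$0\preceq-Z_1\preceq Ce^{-cn}H,\qquad\theta^{-1}\|P_S^\perp Z_1P_S\|_F^2\le Cke^{-2cn}\Phi(U). \tag{13}$$
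Since $n\ge C_0k/8$, both coefficients are as small as we wish when $C_0$ is large.

For $Z_2$, let $w=H^{-1/2}a$ and $w'=H^{-1/2}a'$. By (ii) and $H\succeq\theta I$, we have $\|w\|_q\le Cq^3\sqrt\rho$ in every task. Conditional independence then gives
$$E\big[|w'|^2ww^\top\big]\preceq C\rho\,Eww^\top\preceq C\rho I.$$
Taking $q$ of order $\log(2t)$ shows that the expected maximum of $|w|^2|w'|^2$ over the batch is at most $C\rho^2\log^{12}(2t)$. Apply (10) to the centered matrices $ww'^\top/t$. Symmetrizing does not increase the norm, so
$$E\|H^{-1/2}Z_2H^{-1/2}\|^2\le C\rho\ell/t .$$
By (13) and Markov's inequality, condition (5) fails with probability at most $C\rho\ell/t$.

Next let $Y_2=\theta^{-1}\|P_S^\perp Z_2P_S\|_F^2$. By (iii), $E_\tau|P_Sa'|^2\le C$. By (ii),
$$E_\tau|P_S^\perp a|^2\le C\big(\delta^2(1+d/m)+\sigma^2d/m\big).$$
Since the tasks are independent,
$$EY_2\le\frac{E\big[|P_S^\perp a|^2|P_Sa'|^2\big]}{\theta t}\le C\Big(\frac\rho t\Phi(U)+\frac{\sigma^2dk}{mt}\Big)\le\frac{C\rho}t. \tag{14}$$
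Whenever (5) holds, Theorem 4.5 and (13) give, for large $C_0$,
$$\Phi(U^+)\le(1-\tfrac58\gamma)\Phi(U)+2C_1Y_2,\qquad\mathcal R(\widehat S)\le C\big(\Phi(U)+Y_2\big). \tag{15}$$

**Step 3: all rounds.** We have $\Phi(U_0)\le1$, and
$$t_j\ge\max\Big(\frac T{4J},\ \frac{\gamma T}8(1-\gamma/4)^{J-j}\Big)\ge\frac{C_0J\rho\ell}4 .$$
Let $\Omega_j$ be the event that, for every $i\le j$, condition (5) holds in round $i$ and $\Phi(U_i)\le1$. Batch $j$ is independent of the earlier rounds. Given $\Omega_{j-1}$, by (15) the event $\Omega_j$ can fail only if (5) fails or $2C_1Y_2>\gamma/2$. This has probability at most $C\rho\ell/t_j$. Summing over $j$, the event $\Omega_J$ has probability at least $0.95$ when $C_0$ is large.

Let $\varphi_j=E[\Phi(U_j)\mathbf 1_{\Omega_j}]$. By (14) and (15),
$$\varphi_j\le(1-\gamma/2)\varphi_{j-1}+C\frac{\sigma^2dk}{mT}(1-\gamma/4)^{-(J-j)} .$$
Unrolling this recursion produces a convergent geometric series, so
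$$\varphi_{J-1}\le C\Big(e^{-\gamma J/2}+\frac{\sigma^2dk}{mT}\Big).$$
By (14) and the second part of (15), the same bound holds for $E[\mathcal R(\widehat S)\mathbf 1_{\Omega_J}]$. Markov's inequality completes the proof. $\blacksquare$

### A.7 Proof of Theorem 5.2

In each part we bound the number $\varepsilon$ of Theorem 4.4. If this bound exceeds $\kappa^{-k}/2$, the claim follows from $\mathcal R\le1$ after enlarging $C$.

*Part 1.* We have $E_\tau|x|^4\le Cd^2$ and $E_\tau y^4\le C$. By Hadamard's inequality and independence, $E|\zeta|^4$ and $E(\sum_i|z_i|^2)^2$ are at most $(k+1)^4(Cd^2)^k$. Hence
$$E\|\widehat A-A\|_F^2+E\|\widehat G-G\|_F^2\le\frac{2(k+1)^4(Cd^2)^k}{(k+1)!^2\,T}\le\frac{(Cd/k)^{2k}}T .$$
Markov's inequality and Theorem 4.4 give the claim.

*Part 2.* Now $\mathcal D$ is the set of decomposable unit vectors. For a matrix $Z$ and a tuple $\mathbf u=(u_1,\dots,u_{2k})$ of unit vectors, put
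$$Z[\mathbf u]:=(u_1\wedge\dots\wedge u_k)^\top Z\,(u_{k+1}\wedge\dots\wedge u_{2k}).$$
Then $\|Z\|_{\mathcal D}=\sup_{\mathbf u}|Z[\mathbf u]|$. Let $\mathcal N$ be a $1/(4k)$-net of the unit sphere of $\mathbb R^d$ with at most $(9k)^d$ points. By multilinearity,
$$\|Z\|_{\mathcal D}\le2\max_{\mathbf u\in\mathcal N^{2k}}|Z[\mathbf u]|.$$

Given the task, the determinant $\langle\zeta,u_1\wedge\dots\wedge u_k\rangle$ has independent rows, and the length of each row has fourth moment at most $C(k+1)^2$. By Hadamard's inequality, the one-task estimate of $A[\mathbf u]$ has second moment at most
$$\frac{(C(k+1)^2)^{k+1}}{(k+1)!^2}\le C^k.$$
The same argument applies to $G[\mathbf u]$.

Split the tasks into $\lceil Ckd\log(9k)\rceil$ equal groups, discarding any remainder. (If there are fewer tasks than groups, the claim is trivial.) For each $\mathbf u\in\mathcal N^{2k}$, take the median of the group means. By Chebyshev's inequality in each group, Hoeffding's inequality across groups and a union bound, with probability at least $0.9$ all medians are within $C^k\sqrt{d/T}$ of $A[\mathbf u]$ and $G[\mathbf u]$, respectively.

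Define $\widehat A$ and $\widehat G$ as symmetric matrices that minimize the largest discrepancy from these medians. Since $A$ and $G$ are candidates, both errors in $\|\cdot\|_{\mathcal D}$ are at most $4C^k\sqrt{d/T}$. Theorem 4.4 gives the claim. $\blacksquare$

### A.8 Proof of Theorem 5.3

An estimator may ignore examples, so we can take $m=k$. The noise is independent $N(0,\sigma^2)$. The constants $C',c'$ depend only on $d,k,\kappa$.

*Covariates.* Choose $0<\epsilon\le0.4$ with $(1+\epsilon)/(1-\epsilon)\le\kappa$, and let $\mathcal X=(1+\epsilon)^{-1/2}\{-1,1\}^d$. Let $\pi$ be the uniform distribution on the set of probability vectors $p$ on $\mathcal X$ with $|2^dp_x-1|\le\epsilon$ for all $x$. Comparison with the uniform law on $\mathcal X$ shows that each such $p$ satisfies (A1) with $L=2$.

For a multiset $\alpha$ of $k$ points of $\mathcal X$, put $p^\alpha=\prod_{x\in\alpha}p_x$. These monomials are linearly independent in $L^2(\pi)$, because a homogeneous polynomial that vanishes on a relatively open part of the simplex is zero. So there are polynomials $\psi_\alpha$ with
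$$\int\psi_\alpha\,p^{\alpha'}d\pi=\mathbf 1_{\{\alpha=\alpha'\}}\int p^\alpha d\pi,\qquad\sum_\alpha\|\psi_\alpha\|_{L^\infty(\pi)}\le C'. \tag{16}$$

*Subspaces.* For each $\alpha$, choose a $k\times d$ matrix $X_\alpha$ of rank $k$ whose row space contains the points of $\alpha$. This is where $m\le k$ is used. Choose a $d\times k$ matrix $B$ with orthonormal columns such that every $X_\alpha B$ is invertible. A generic $B$ has this property.

Obtain $B_s$ by rotating the first column of $B$ through an angle $s$ towards a fixed unit vector orthogonal to the range of $B$. For $0<s\le c'$, the matrices $R_\alpha:=(X_\alpha B_s)^{-1}X_\alpha B$ satisfy $\|R_\alpha^{\pm1}-I\|\le C's$. Moreover,
$$\langle x,B_sR_\alpha w\rangle=\langle x,Bw\rangle\qquad\text{for all }x\in\alpha,\ w\in\mathbb R^k. \tag{17}$$

*Two models.* Let $q=k+\lceil\log_2(30T)\rceil$, and let $f$ be the density on $\mathbb R^k$ proportional to $\max(1,2|w|)^{-q}$. Let $f_\alpha$ be the density of $R_\alpha w$ when $w\sim f$. Then $|\log(f_\alpha/f)|\le C'qs$ everywhere.

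Take $s=c'/q$ with $c'$ small. By (16), the function
$$g(p,w):=f(w)+\sum_\alpha\psi_\alpha(p)\big(f_\alpha(w)-f(w)\big)$$
satisfies $f/2\le g\le2f$. For each $p$ it integrates to one in $w$. In both models the covariate law $p$ is drawn from $\pi$.

- In Model 0, $w\sim f$ independently of $p$, and $\beta=Bw$.
- In Model 1, $w\sim g(p,\cdot)$, and $\beta=B_sw$.

In both models, a covariate sequence with multiset $\alpha$ has probability $\int p^\alpha d\pi$. Given this sequence, $w$ has density $f$ in Model 0. By (16), it has density $f_\alpha$ in Model 1. By (17), the labels then have the same conditional law in the two models. So the data of a task have exactly the same law.

*Truncation.* Condition each model on $|w|\le1$. The complementary event has probability at most $2^{k-q}\le1/(30T)$ under $f$, and at most twice that under $g$. After conditioning, the laws of the full data sets are therefore within $0.1$ in total variation.

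The density $f$ is rotation invariant and constant on $\{|w|\le1/2\}$, so
$$\int_{|w|\le1}ww^\top f(w)\,dw\succeq\frac{29}{30}\cdot\frac{1}{12k}I.$$
Since $g\ge f/2$, both conditioned models satisfy (A3) with $\nu=1/30$.

The projectors onto the two true subspaces are at Frobenius distance $\sqrt2\sin s$. Hence in one of the models,
$$\|P_{\widehat S}-P_S\|_F\ge\sin s/\sqrt2$$
with probability at least $0.45$. For $k$-dimensional $\widehat S$, (1) gives $\mathcal R(\widehat S)\ge\|P_{\widehat S}-P_S\|_F^2/(60k)$. Since $s\ge c'/\log(2T)$, the theorem follows. $\blacksquare$

### A.9 Proof of Proposition 5.4

We use Assouad's method. Let $V$ be uniform on $\{-1,1\}^{(d-k)\times k}$, and put
$$\delta^2=\min\Big(\frac1d,\frac{\sigma^2k}{25mT}\Big),\qquad S_V=\{(w,\delta Vw):w\in\mathbb R^k\}.$$
A task has $\beta=\frac12(w,\delta Vw)$, with $w$ uniform on the standard basis of $\mathbb R^k$. Then (A3) holds with $\nu=1/4$.

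Flipping one entry of $V$ changes $\beta$ with probability $1/k$, by a vector of length $\delta$. The Kullback–Leibler divergence between the two data laws is thus at most $mT\delta^2/(2k\sigma^2)\le1/50$. By Pinsker's inequality, any estimate $\widehat V$ gets each entry wrong with probability at least $0.45$. It therefore gets at least a tenth of the entries wrong with probability at least $0.38$. Also, $\|V\|\le C\sqrt d$ with probability at least $0.96$ [20, Theorem 5.39].

Given $\widehat S$, let $\widehat V$ minimize $\|P_{S_{\widehat V}}-P_{\widehat S}\|_F$ among sign matrices of norm at most $C\sqrt d$. The map $(u,u')\mapsto u'-\delta\widehat Vu$ has bounded norm and vanishes on $S_{\widehat V}$. So when $\|V\|\le C\sqrt d$,
$$\delta^2\|V-\widehat V\|_F^2\le C\|P_{S_{\widehat V}}-P_{S_V}\|_F^2\le4C\|P_{\widehat S}-P_{S_V}\|_F^2\le Ck\,\mathcal R(\widehat S).$$
Thus $\mathcal R(\widehat S)\ge c\,\delta^2(d-k)\ge c\,\delta^2d$ with probability at least $1/3$, on average over $V$. The same then holds for some fixed $V$. $\blacksquare$
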